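\documentclass[12pt]{iopart}
\begin{document}
\paper{Sharp bounds on the chemical potential of a Coulomb gas with several test charges}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Schomerus (2008) found the Szeg\H{o} polynomials of a circular Coulomb gas at
inverse temperature two with one test charge. Their squared norm $\delta_N$ is
the ratio of the partition functions for $N+1$ and $N$ particles. Here I
determine how far this ratio can move when the test charge is split. For
positive integer charges of total strength $Q$, at arbitrary positions, I prove
$\delta_N\geq 2^{Q/(N+Q)}$. A cluster of equally spaced unit charges attains
this exponent asymptotically as $Q\to\infty$, uniformly in $N$. The bound comes
from the inequality $\|F\|_p^M\geq\prod_j\|z-z_j^M\|_p$ for $L^p$ means on the
unit circle, which I prove for all $0<p\leq\infty$ and all monic polynomials
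$F$ with zeros $z_1,\ldots,z_M$. This strengthens Gon\c{c}alves' inequality and
yields the best constant in a theorem of Totik and Varj\'u. In the opposite
direction, the unsplit charge maximizes $\delta_N$ among all finite systems of
positive real charges of the same total strength.
\end{abstract}

\section{Purpose and results}

Jokela, J\"arvinen and Keski-Vakkuri \cite{jokela} expressed string amplitudes
through a gas of $N$ unit charges on a circle, coupled to test charges
$\xi_1,\ldots,\xi_m$ at fixed points $\zeta_a=\rme^{\rmi\tau_a}$. I take all
$\xi_a>0$, allow positions to coincide, and write $Q=\sum_a\xi_a$. The
partition function is
\begin{equation}\fl
Z_N=\frac{1}{N!}\int\prod_{i=1}^N\frac{\rmd t_i}{2\pi}\,W(t_i)
\prod_{i<j}\left|\rme^{\rmi t_i}-\rme^{\rmi t_j}\right|^2,
\qquad
W(t)=\prod_{a=1}^m\left|\rme^{\rmi t}-\zeta_a\right|^{2\xi_a},
\end{equation}
with $Z_0=1$. Put $\delta_N=Z_{N+1}/Z_N$, so that $-\ln\delta_N$ is the
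chemical potential in units of the temperature.

For a single test charge, Schomerus \cite{schomerus} identified the mean
secular polynomial of the gas with a Szeg\H{o} polynomial and solved its
recursion. With the charge at $\zeta=1$, the Verblunsky coefficients are
$\gamma_N=Q/(N+Q)$. In the present normalization, the squared norms $\delta_N$
equal
\begin{equation}
\Delta_N=\frac{N!\,\Gamma(N+2Q+1)}{\Gamma(N+Q+1)^2}.
\label{eq:single}
\end{equation}
For several charges at fixed distinct positions,
$N\ln\delta_N\to\sum_a\xi_a^2$ as $N\to\infty$ \cite{mms}. This limit does not
cover charges whose number or separation varies with $N$.

The main purpose of this paper is to find how far splitting the charge can
lower (\ref{eq:single}). For positive integer charges, the setting of
\cite{schomerus}, I obtain
\begin{equation}
(N+Q)\ln\delta_N\geq Q\ln 2
\qquad\mbox{for all positions and all } N\geq0.
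\label{eq:lower}
\end{equation}
Conversely, once $Q$ exceeds an absolute constant, there is for every $N\geq 0$
an arrangement of $Q$ unit charges with
\begin{equation}
(N+Q)\ln\delta_N\leq Q\ln 2+20\sqrt{Q\ln Q}.
\label{eq:cluster}
\end{equation}
These charges are equally spaced on an arc of length about $2\pi Q/(N+Q)$. For
$N\gg Q\gg1$ they do better than well-separated unit charges, such as a regular
polygon, where the coefficient of $Q$ is $1$ instead of $\ln2$.

Both statements are the case $p=2$ of results about arbitrary polynomials. From
now on, an integral without limits or differential denotes the mean over
$z=\rme^{\rmi t}$ on the unit circle. Let $\|F\|_p=(\int|F|^p)^{1/p}$, and let
$\|F\|_\infty$ be the maximum of $|F|$ on the circle.

\medskip\noindent
{\bf (A) Lower bound.} {\em Let $0<p\leq\infty$, $M\geq1$ and
$F(z)=\prod_{j=1}^M(z-z_j)$, with arbitrary complex zeros. Then}
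\begin{equation}
\|F\|_p^M\geq\prod_{j=1}^M\|z-z_j^M\|_p .
\label{eq:A}
\end{equation}
{\em If $p<\infty$ and all $|z_j|\leq1$, equality holds exactly when $F(z)-z^M$
is constant.}

\medskip
Since $\|z-z_j^M\|_p\geq\max(1,|z_j|)^M$, a monic polynomial of degree $M$ with
at least $Q$ zeros on the unit circle, counted with multiplicity, obeys
\begin{equation}
\|F\|_p\geq\|1+z\|_p^{Q/M}\,{\cal M}(F),
\label{eq:mahler}
\end{equation}
where ${\cal M}(F)=\prod_j\max(1,|z_j|)\geq1$ is its Mahler measure.

\medskip\noindent
{\bf (B) Sharpness.} {\em For each $0<p\leq\infty$ there is a $Q_0(p)$ with the
following property. For all integers $M\geq Q\geq Q_0(p)$, some monic
polynomial $F$ of degree $M$ vanishes at $Q$ distinct points of the unit circle
and satisfies}
\begin{equation}
M\ln\|F\|_p\leq Q\ln\|1+z\|_p+10\sqrt{Q\ln Q}.
\label{eq:B}
\end{equation}

\medskip
The other end of the range of $\delta_N$ is given by the solution of
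\cite{schomerus} itself.

\medskip\noindent
{\bf (C) Upper bound.} {\em For any positive real charges $\xi_1,\ldots,\xi_m$,
any positions and any $N\geq0$,}
\begin{equation}
\delta_N\leq\Delta_N,
\label{eq:C}
\end{equation}
{\em with equality exactly when all positions coincide.}

\medskip
The closest earlier results known to me concern $p=\infty$. Lachance, Saff and
Varga \cite{lsv} found the least norm of a monic polynomial with one zero on
the circle. Totik and Varj\'u \cite{tv} showed that $Q$ such zeros force
$\|F\|_\infty\geq1+c_0Q/M$ with an absolute constant $c_0>0$; see \cite{totik}
for other curves. Equation (\ref{eq:mahler}) improves this to $2^{Q/M}$ and
extends it to every $p>0$. Taking $Q\to\infty$ and $Q/M\to0$ in (B) shows that
the best value of $c_0$ is $\ln2$.

For $p=2$, the classical lower bound is Gon\c{c}alves' inequality
$\|F\|_2^2\geq{\cal M}(F)^2+|F(0)|^2/{\cal M}(F)^2$, of which Borwein,
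Mossinghoff and Vaaler \cite{bmv} gave $L^p$ versions. Bounds in terms of
${\cal M}(F)$ and $F(0)$ cannot give (\ref{eq:mahler}), since they do not
distinguish $z^M-z$ from $z^M$. At $p=2$, (\ref{eq:A}) reads
$\|F\|_2^2\geq\prod_j(1+|z_j|^{2M})^{1/M}$, which implies Gon\c{c}alves'
inequality by the convexity of $\ln(1+\rme^x)$.

Upper bounds on $\delta_N$ for polynomial weights were studied as effective
forms of Szeg\H{o}'s theorem \cite{degot,amoroso}. Multiplying rotated copies
of the polynomials of \cite{lsv}, in the manner of the work of Denisov
described in \cite{erdelyi}, gives $\ln\delta_N\leq(\pi^2/4+o(1))Q^2/N$ for
fixed integer charges and $N\to\infty$. Result (C) lowers $\pi^2/4$ to $1$,
admits real charges, and is optimal at every $N$.

Result (A) will be derived by encoding the values of $F$ in a linear pencil of
Toeplitz matrices, which can be made triangular by unitary matrices that do not
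depend on the pencil parameter. Result (B) is an explicit construction. Result
(C) uses an identity that links $\gamma_{N+1}$ to the dependence of $\delta_N$
on the positions of the test charges.

\section{Reformulation in terms of a matrix pencil}

Let $\psi_N$ be the monic orthogonal polynomial of degree $N$ for the weight
$W$. By Heine's formulas and the extremal property of $\psi_N$ \cite{simon},
\begin{equation}\fl
\psi_N(\lambda)=\left\langle\prod_{i=1}^N(\lambda-\rme^{\rmi t_i})\right\rangle,
\qquad
\delta_N=\int|\psi_N|^2W=\min_q\int|q|^2W.
\label{eq:heine}
\end{equation}
The brackets denote the average in the gas, and the minimum runs over monic
polynomials of degree $N$. For integer charges we have $W=|P|^2$ with
$P=\prod_a(z-\zeta_a)^{\xi_a}$. Hence $\delta_N$ is the least value of
$\|F\|_2^2$ among the monic multiples $F$ of $P$ of degree $M=N+Q$. As
$\|1+z\|_2^2=2$, (\ref{eq:mahler}) implies (\ref{eq:lower}), and (\ref{eq:B})
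implies (\ref{eq:cluster}).

Now let $F$ be any monic polynomial of degree $M$. Let ${\cal P}$ be the space
of polynomials of degree less than $M$, with orthonormal basis
$1,z,\ldots,z^{M-1}$. Define two $M\times M$ Toeplitz matrices $A$ and $B$ by
\begin{equation}
Fq=Bq+z^MAq,\qquad q,\,Aq,\,Bq\in{\cal P}.
\end{equation}
Because $F$ is monic, $A$ is triangular with unit diagonal.

For $|u|=1$, let $S_u$ be multiplication by $z$ on ${\cal P}$, taken modulo
$z^M-u$. This is a cyclic shift with boundary phase $u$. It is unitary, and its
eigenvalues are the $M$ solutions of $z^M=u$. By construction,
\begin{equation}
B+uA=F(S_u).
\end{equation}
The pencil $B+uA$ is therefore a normal matrix whose singular values are the
numbers $|F(z)|$ with $z^M=u$. Its determinant is
\begin{equation}
\det(B+uA)=\prod_{z^M=u}F(z)=\prod_{j=1}^M(u-z_j^M).
\label{eq:det}
\end{equation}
The outer expressions are polynomials in $u$, so they agree for all complex
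$u$.

\section{Average over the boundary phase}

We first take $p<\infty$ and proceed in two steps.

1) By (\ref{eq:det}), the eigenvalues of $-A^{-1}B$ are the $z_j^M$. Schur's
theorem gives $-A^{-1}B=VTV^\dagger$, with $V$ unitary, $T$ upper triangular
and $T_{jj}=z_j^M$. Next factorize $AV=UR$, with $U$ unitary and $R$ upper
triangular with positive diagonal entries $\beta_j$. Then
\begin{equation}
U^\dagger(B+uA)V=R(u-T),\qquad \prod_{j=1}^M\beta_j=|\det A|=1.
\label{eq:qz}
\end{equation}
[This is the generalized Schur form of numerical linear algebra \cite{golub}.]
The triangular matrix $R(u-T)$ still has the singular values $|F(z)|$, $z^M=u$.
Its eigenvalues are $\beta_j(u-z_j^M)$, and the $\beta_j$ do not depend on $u$.

2) Let an invertible matrix have singular values $s_j$ and eigenvalues
$\lambda_j$, both ordered by decreasing modulus. Weyl's theorem \cite{weyl}
states that $\prod_{j\leq k}s_j\geq\prod_{j\leq k}|\lambda_j|$ for every $k$,
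with equality for the full product. Thus $(\ln s_j)$ majorizes
$(\ln|\lambda_j|)$. As $\rme^{px}$ is strictly convex, it follows that
$\sum_js_j^p\geq\sum_j|\lambda_j|^p$, with equality only if $s_j=|\lambda_j|$
for all $j$. For the matrix (\ref{eq:qz}) this says
\begin{equation}
\sum_{z^M=u}|F(z)|^p\geq\sum_{j=1}^M\beta_j^p\,|u-z_j^M|^p
\label{eq:weyl}
\end{equation}
for all but finitely many $u$ on the circle. We average over $u$ and apply the
inequality of arithmetic and geometric means:
\begin{equation}
\|F\|_p^p\geq\frac1M\sum_{j=1}^M\beta_j^p\,\|z-z_j^M\|_p^p
\geq\prod_{j=1}^M\|z-z_j^M\|_p^{p/M}.
\end{equation}
This is (\ref{eq:A}). The case $p=\infty$ follows by letting $p\to\infty$.

Suppose that equality holds for some $p<\infty$, and that all $|z_j|\leq1$.
Then (\ref{eq:weyl}) is an equality for almost all $u$, so that
\begin{equation}
\prod_{j=1}^M\left(|F(z)|^2-\beta_j^2|z^M-z_j^M|^2\right)=0
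\end{equation}
almost everywhere on the circle. The factors are trigonometric polynomials, so
one of them vanishes identically. Two polynomials of the same degree are
proportional if they have the same modulus on the circle and all their zeros
lie in the closed disc. Hence $F=z^M-z_j^M$. Conversely, such a binomial
evidently gives equality. This establishes (A).

Other exponents than $p=2$ also have a meaning for the gas. Let all test
charges equal $\xi=1/k$, where $k$ is a positive integer. Applying
(\ref{eq:mahler}) with $p=2/k$ to $F=\psi_N^k\prod_a(z-\zeta_a)$, of degree
$k(N+Q)$, gives
\begin{equation}
\delta_N\geq\left[\frac{\Gamma(2\xi+1)}{\Gamma(\xi+1)^2}\right]^{Q/(N+Q)}.
\end{equation}
This formula does not extend to all $\xi$. For one charge $\xi=3$,
(\ref{eq:single}) gives $\delta_1=35/4<20^{3/4}$.

\section{A cluster of test charges}

To prove (B), fix $p$ and put $c=\ln\|1+z\|_p$, so that $0<c\leq\ln2$. In this
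section $C$ denotes constants that depend only on $p$ and may change from line
to line. Define
\begin{equation}\fl
s=\sqrt{Q\ln Q},\qquad \eta=s/M,\qquad r=\lceil sM/Q\rceil,\qquad L=M-2r.
\end{equation}
For large $Q$ and every $M\geq Q$ we have $\eta\leq1$ and
$r\leq2sM/Q\leq M/4$. Consequently $L\geq M/2>r$, and
\begin{equation}\fl
r\eta\geq\ln Q,\qquad L\eta\geq\frac s2,\qquad \frac Lr\leq Q,\qquad
\frac QL\leq\frac{Q+8s}{M}.
\label{eq:par}
\end{equation}
If $L\leq Q$, the last inequality gives $M\leq Q+8s$, and $F=z^M-1$ satisfies
(\ref{eq:B}). We may therefore assume $Q<L$.

Place the zeros at $\zeta_a=\rme^{\rmi\tau_a}$, where $\tau_a=2\pi a/L$ and
$a=1,\ldots,Q$. Let $\chi$ be the indicator function of the arc
$I=[0,\tau_Q]$. The modulus that we aim for is
\begin{equation}
h=\rme^{-c\chi}\,|1-\chi z^L|.
\end{equation}
It equals $1$ outside $I$, and its $L^p$ mean over each cell
$[\tau_{a-1},\tau_a]$ of $I$ is also $1$ (here $\tau_0=0$). We convert $h$ into
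a polynomial in four steps.

1) We first absorb the jumps at the ends of $I$ into an analytic factor. With
principal branches, set
\begin{equation}\fl
G(z)=\rme^{-cQ/L}\,g_-(1-z)\,g_+(1-z/\zeta_Q),\qquad
g_\pm(v)=\frac{v^{2\pm\rmi c/\pi}}{(v+\eta)^2}.
\end{equation}
This function is analytic in the disc and continuous on its closure, and
\begin{equation}
G(0)=\rme^{-cQ/L}(1+\eta)^{-4}.
\label{eq:G0}
\end{equation}
Let $d(t)$ be the distance along the circle from $t$ to the nearer end of $I$,
and put
\begin{equation}
D(t)=\eta+d(t),\qquad \mu(t)=\eta^2/D(t)^2.
\end{equation}
Since $\arg(1-\rme^{\rmi t})=(t-\pi)/2$ for $0<t<2\pi$, the factor
$\rme^{-cQ/L}(1-z)^{-\rmi c/\pi}(1-z/\zeta_Q)^{\rmi c/\pi}$ has modulus
$\rme^{-c\chi}$ on the circle. Both arguments $v$ have ${\rm Re}\,v\geq0$, so
$|v/(v+\eta)|^2\leq|v|^2/(|v|^2+\eta^2)\leq1$. For the nearer end we have
$|v|\leq d$, and this bound is at most $1-\mu$. Therefore
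\begin{equation}
f=G\,(1-\chi z^L)\qquad\mbox{satisfies}\qquad |f|\leq(1-\mu)h,
\label{eq:f}
\end{equation}
and $f$ vanishes at all $\zeta_a$.

2) Next we restrict the frequencies. For ${\rm Re}\,v\geq0$, $v\neq0$, the
product rule gives $|g_\pm^{(j)}(v)|\leq C|v+\eta|^{-j}$ for $j=0,1,2$. Both
arguments $v$ satisfy $|v+\eta|\geq D/C$, and $D\leq1+\pi$. Hence
$|\partial_t^2G|\leq C/D^2$ away from the ends of $I$. At these ends $G$ and
$\partial_tG$ vanish. Each of the two functions $H=G$ and $H=\chi G$ thus has a
Lipschitz derivative in $t$, and obeys
\begin{equation}
|H(t+x)+H(t-x)-2H(t)|\leq Cx^2/D(t)^2.
\label{eq:second}
\end{equation}
For $|x|\leq D(t)/2$ this follows from Taylor's theorem, because $D$ has
Lipschitz constant $1$. For larger $|x|$ it follows from $|H|\leq1$.

Let $J$ be the Jackson kernel \cite{devore}, an even nonnegative trigonometric
polynomial of degree at most $r$ with mean $1$ and
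$\int_{-\pi}^\pi x^2J(x)\,\rmd x\leq C/r^2$. With convolution taken in the
normalized measure, (\ref{eq:second}) shows that
\begin{equation}\fl
F_1=J*G-z^L\,[J*(\chi G)]\qquad\mbox{satisfies}\qquad
|F_1-f|\leq\frac{C}{(rD)^2}.
\label{eq:F1}
\end{equation}
The two terms of $F_1$ have frequencies in $[0,r]$ and $[L-r,L+r]$,
respectively. So $F_1$ is a polynomial of degree at most $M$, with
$F_1(0)=G(0)$.

3) We now restore the zeros by interpolation. Put
\begin{equation}\fl
K(z)=\left(\frac1L\sum_{k=1}^Lz^k\right)
\left(\frac1{r+1}\sum_{k=0}^rz^k\right)^2,\qquad
F_2(z)=F_1(z)-\sum_{a=1}^QF_1(\zeta_a)K(z/\zeta_a).
\end{equation}
The polynomial $K$ has degree $M$. It equals $1$ at $z=1$, and it vanishes at
$z=0$ and at all other $L$th roots of unity. Thus $F_2$ has degree at most $M$,
vanishes at every $\zeta_a$, and has $F_2(0)=G(0)$.

To estimate the correction at $z=\rme^{\rmi t}$, let $x_a$ be the distance
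along the circle from $t$ to $\tau_a$. Summing the geometric series, and using
(\ref{eq:F1}) with $f(\zeta_a)=0$, we have
\begin{equation}\fl
|K(z/\zeta_a)|\leq\frac{C}{(1+Lx_a)(1+rx_a)^2},\qquad
|F_1(\zeta_a)|\leq\frac{C}{(rD(\tau_a))^2}\leq C.
\end{equation}
The nodes have spacing $2\pi/L$. Together with (\ref{eq:par}), this gives
\begin{eqnarray}
\sum_a|K(z/\zeta_a)|\leq C\ln(2+L/r)\leq C\ln Q,
\label{eq:near}\\
\sum_{a:\,x_a>D(t)/2}|K(z/\zeta_a)|
\leq\sum_{a:\,x_a>D(t)/2}\frac{C}{Lr^2x_a^3}\leq\frac{C}{(rD(t))^2},
\label{eq:far}
\end{eqnarray}
where the last step uses $LD(t)\geq1$. Nodes with $x_a\leq D(t)/2$ have
$D(\tau_a)\geq D(t)/2$, and for them we use (\ref{eq:near}). For the other
nodes we use (\ref{eq:far}). Adding the error in (\ref{eq:F1}) and recalling
$r\eta\geq\ln Q$, we arrive at
\begin{equation}
|F_2-f|\leq\frac{C\ln Q}{(rD)^2}\leq\epsilon\mu,\qquad
\epsilon=\frac{C}{\ln Q}.
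\label{eq:F2}
\end{equation}

4) It remains to check that the factor $1-\mu$ in (\ref{eq:f}) absorbs this
error. Outside $I$ we have $|F_2|\leq1-\mu+\epsilon\mu\leq1$ for large $Q$. On
a cell of $I$, the function $D$ varies by at most $2\pi/L\leq4\pi\eta/s$. For
large $Q$ we therefore have $\mu_0\leq\mu\leq2\mu_0$ on the cell, where $\mu_0$
is the minimum of $\mu$ there. Hence
$|F_2|\leq(1-\mu_0)h+2\epsilon\mu_0$ on the cell.

The $L^p$ mean over a cell satisfies
\begin{equation}
\|yh+x\|_{p,{\rm cell}}\leq y+Cx\qquad(x,y\geq0).
\label{eq:cell}
\end{equation}
For $p\geq1$ this is the triangle inequality. For $p<1$ the case $y=0$ is
trivial, and by homogeneity we may take $y=1$. If $x>1$, we use $h\leq2$. If
$x\leq1$, we use $(h+x)^p\leq h^p+pxh^{p-1}$, noting that the cell mean of
$h^{p-1}$ is finite and depends only on $p$.

By (\ref{eq:cell}), the $L^p$ mean of $F_2$ over each cell is at most
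$1-\mu_0+2C\epsilon\mu_0$. This does not exceed $1$ once $Q\geq Q_0(p)$, and
then $\|F_2\|_p\leq1$. The reversed polynomial
$F(z)=z^M\overline{F_2(1/\bar z)}/G(0)$ is monic of degree $M$ and vanishes at
all $\zeta_a$. From (\ref{eq:G0}) and (\ref{eq:par}),
\begin{equation}
M\ln\|F\|_p\leq M\left(\frac{cQ}{L}+4\eta\right)\leq cQ+(8c+4)s.
\end{equation}
Since $8\ln2+4<10$, this establishes (B).

\section{Orthogonal polynomials and the merged charge}

We return to arbitrary real charges $\xi_a>0$. Write
$\psi_N^*(z)=z^N\overline{\psi_N(1/\bar z)}$ and $\gamma_N=\psi_N(0)$. We need
the Szeg\H{o} recursion \cite{simon} for a weight without reflection symmetry,
\begin{eqnarray}
\psi_{N+1}=z\psi_N+\gamma_{N+1}\psi_N^*,\qquad
\gamma_{N+1}=-\frac{1}{\delta_N}\int z\psi_NW,
\label{eq:rec}\\
\delta_{N+1}=\delta_N\left(1-|\gamma_{N+1}|^2\right).
\label{eq:recd}
\end{eqnarray}
The zeros of $\psi_N$ lie in the open disc, so $b_N=\psi_N/\psi_N^*$ is well
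defined and has modulus $1$ on the circle. By Szeg\H{o}'s theorem \cite{simon},
$\delta_N$ decreases to $\exp\int\ln W=1$.

The formula $\gamma_N=Q/(N+Q)$ of \cite{schomerus} extends to several charges
as
\begin{equation}
(N+1+Q)\,\gamma_{N+1}=\sum_{a=1}^m
\left(\xi_a+\rmi\frac{\partial\ln\delta_N}{\partial\tau_a}\right)
\zeta_a\,b_N(\zeta_a).
\label{eq:force}
\end{equation}
Relations of this kind are familiar for semiclassical weights
\cite{ismail,witte}. We derive this one directly, abbreviating $\psi=\psi_N$.

1) Each factor of $W$ is absolutely continuous, because $\xi_a>0$. The moments
of $W$ can thus be differentiated under the integral with respect to $\tau_a$,
even where positions coincide. Both $\delta_N$ and the coefficients of $\psi$
are smooth functions of these moments. The derivative of $\psi$ has degree less
than $N$ and is orthogonal to $\psi$, so (\ref{eq:heine}) gives
\begin{equation}
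\frac{\partial\delta_N}{\partial\tau_a}
=-\xi_a\int\cot\left(\frac{t-\tau_a}{2}\right)|\psi|^2\,W.
\end{equation}
For any polynomial $q$ of degree at most $N$, the quotient
$[q(z)-q(\zeta_a)]/(z-\zeta_a)$ is also orthogonal to $\psi$. Therefore
\begin{equation}
\int\frac{2\zeta_a}{z-\zeta_a}\,q\bar\psi W=q(\zeta_a)E_a,\qquad
E_a=\int\frac{2\zeta_a}{z-\zeta_a}\,\bar\psi W,
\label{eq:E}
\end{equation}
where the integrals converge absolutely. Taking $q=\psi$ and using
$2\zeta_a/(z-\zeta_a)=-1-\rmi\cot[(t-\tau_a)/2]$, we find
\begin{equation}
\xi_a\psi(\zeta_a)E_a
=-\xi_a\delta_N+\rmi\frac{\partial\delta_N}{\partial\tau_a}.
\label{eq:E2}
\end{equation}

2) On the circle we have $\bar\psi=z^{-N}\psi^*$ and
$-\rmi\partial_tW=[-Q+\sum_a2\xi_az/(z-\zeta_a)]W$. The mean of the derivative
$-\rmi\partial_t[z^{-N-1}(\psi^*)^2W]$ vanishes, which says that
\begin{equation}\fl
\int z^{-1}q\bar\psi W+\sum_a\xi_a\int\frac{2\psi^*\bar\psi W}{z-\zeta_a}=0,
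\qquad q=2z\frac{\rmd\psi^*}{\rmd z}-(N+1+Q)\psi^*.
\end{equation}
By orthogonality, only $q(0)=-(N+1+Q)$ contributes to the first integral. By
(\ref{eq:rec}), that integral equals $(N+1+Q)\bar\gamma_{N+1}\delta_N$. By
(\ref{eq:E}), the sum equals $\sum_a\xi_a\psi^*(\zeta_a)E_a/\zeta_a$. Inserting
(\ref{eq:E2}) and taking the complex conjugate yields (\ref{eq:force}).

Now fix the charges, and let $\rho_N$ be the maximum of the continuous function
$\delta_N/\Delta_N$ on the compact torus of positions. At a maximizer all
derivatives in (\ref{eq:force}) vanish, so $|\gamma_{N+1}|\leq Q/(N+1+Q)$. At
that configuration, (\ref{eq:recd}) and (\ref{eq:single}) give
\begin{equation}
\frac{\delta_{N+1}}{\delta_N}\geq1-\frac{Q^2}{(N+1+Q)^2}
=\frac{\Delta_{N+1}}{\Delta_N}.
\label{eq:step}
\end{equation}
Hence $\rho_N\leq\rho_{N+1}$. By Dini's theorem, the monotone convergence
$\delta_N\to1$ is uniform on the torus. Since also $\Delta_N\to1$, we have
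$\rho_N\to1$. Thus $\rho_N\leq1$ for every $N$, which is (\ref{eq:C}).

Coinciding positions give equality by (\ref{eq:single}). Conversely, suppose
that $\delta_N=\Delta_N$ at some configuration. This configuration is a
maximizer, so (\ref{eq:step}) and (\ref{eq:C}) force
$\delta_{N+1}=\Delta_{N+1}$, and in turn $\delta_{N+2}=\Delta_{N+2}$. The
triangle inequality in (\ref{eq:force}) is then saturated both at $N$ and at
$N+1$. It follows that neither $\zeta_ab_N(\zeta_a)$ nor
$\zeta_ab_{N+1}(\zeta_a)$ depends on $a$. From (\ref{eq:rec}),
\begin{equation}
b_{N+1}=\frac{zb_N+\gamma_{N+1}}{1+\bar\gamma_{N+1}zb_N},
\end{equation}
so $b_{N+1}(\zeta_a)$ does not depend on $a$ either. All $\zeta_a$ are
therefore equal, and (C) is proved.

\end{document}
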